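# THE PRICE OF DEPENDENT DATA AT FLAT MINIMA: SHARP RATES FOR ONLINE SGD, MINI-BATCHING AND SUBSAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the data fed to stochastic gradient descent (SGD) mix exponentially fast, their dependence usually costs only a constant or logarithmic factor. We show that at flat interpolating minima the cost is polynomial, and we determine it exactly. We study nonlinear least squares under the local gradient domination condition $\|\nabla F\|^2\ge\alpha F^{2\beta}$, where $\beta\in[3/4,1)$ covers every case beyond the Polyak–Łojasiewicz one. With independent data, SGD needs $\Theta(\varepsilon^{-(2\beta-1)})$ observations in the worst case to reach loss $\varepsilon$. At $\beta=3/4$, the same holds for geometrically $\phi$-mixing data with a constant step size. For $\beta>3/4$, dependence multiplies the cost of the best monotone schedule by $\varepsilon^{-(\beta-3/4)}$ for single-sample SGD, by the square root of this factor for mini-batching, and by $\log(1/\varepsilon)$ for subsampling. The upper bounds hold for the last iterate. The matching lower bounds hold on one planar problem with a convex population loss, driven by a two-state Markov chain with arbitrarily weak correlation. On this problem, every fixed choice of step size, batch size and gap is slower than any polynomial rate.

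## 1 INTRODUCTION

Let $F(\theta)=\mathbb E_{\xi\sim\pi}[f(\theta;\xi)]$ be a population loss on $\mathbb R^d$, and suppose that samples arrive as a dependent stream with marginal law $\pi$. Online SGD can consume the stream in three standard ways. *Single-sample SGD* makes one update per observation. *Mini-batching* averages the gradients of consecutive observations. *Subsampling* discards observations between updates. We ask which rule reaches a given loss after the fewest observations, and how far it falls behind SGD with independent data.

Anonymous (2027) studies these rules near a zero-loss minimum, assuming loss-dependent noise and $\|\nabla F\|^2\ge\alpha F^{2\beta}$. In the Polyak–Łojasiewicz (PL) case $\beta=1/2$, that work proves linear convergence with a fixed step size and a large enough fixed gap or batch. For $\beta>1/2$, it requires square-summable step sizes together with growing gaps or batches. Its guarantee then needs at least order $\varepsilon^{-(4\beta-2)}$ updates, the square of what gradient descent needs. It leaves open whether growing schedules are necessary and whether the rules really differ.

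We settle both questions for smooth least-squares losses. With step size $\eta$, batch size $B$, gap $r$ and mixing rate $\rho$, the effect of dependence is governed by the single number $\eta\rho^r/B^2$. At loss level $\varepsilon$, SGD keeps the gradient descent rate if this number is below a small multiple of $\varepsilon^{\beta-3/4}$. It can be trapped if the number is above a large multiple. The resulting worst-case observation counts are as follows, and each power law is sharp up to constants.

| Data and sampling rule | $\beta=3/4$ | $3/4<\beta<1$ |
|---|---|---|
| Independent | $\varepsilon^{-1/2}$ | $\varepsilon^{-(2\beta-1)}$ |
| Mixing, subsampling | $\varepsilon^{-1/2}$ | $\varepsilon^{-(2\beta-1)}\log(1/\varepsilon)$ |
| Mixing, mini-batching | $\varepsilon^{-1/2}$ | $\varepsilon^{-(5\beta/2-11/8)}$ |
| Mixing, single-sample | $\varepsilon^{-1/2}$ | $\varepsilon^{-(3\beta-7/4)}$ |
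| Mixing, best fixed $(\eta,B,r)$ | $\varepsilon^{-1/2}$ | superpolynomial |

### 1.1 Our contributions

1. We prove confinement, parameter convergence and a last-iterate bound at the gradient descent rate under one condition on the schedule (Theorem 3.1). The step sizes need not be square-summable.
2. We prove that this condition is sharp up to a constant, and deduce matching lower bounds for all monotone schedules (Theorem 4.1 and Corollary 4.2). Thus discarding data beats both averaging it and reducing the step size, by polynomial factors.
3. We show that the same condition is needed for residuals that are polynomials of degree two (Proposition 4.3). Higher smoothness therefore does not remove it.

### 1.2 Related work

**Local convergence and loss-dependent noise.** For unbiased noise that need not vanish at the minimum, Fatkhullin et al. (2022) and Weissmann et al. (2025) obtain rates of essentially $t^{-1/(4\beta-1)}$ under gradient domination. Kassing & Kruse (2026) give optimal asymptotic rates with multiplicative noise in the PL case. The closest work is Anonymous (2027). Its noise model is more general than ours, and our faster upper bounds use the least-squares structure. Our hard instance satisfies its geometric and noise assumptions, so our lower bounds also apply in its setting.

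**Dependent observations and sampling.** For convex and PL problems, geometric mixing is known to cost a factor of the mixing time, up to logarithms, with no change of exponent (Duchi et al., 2012; Kar et al., 2026; Sarkar et al., 2026). Ma et al. (2022) compare the three rules for convex Lipschitz losses. Their upper bounds favor mini-batching, and differ only by logarithms under geometric mixing. The fact that Markovian sampling creates a bias proportional to the step size is known (Bresler et al., 2020; Huo et al., 2023). Bresler et al. also show that dropping data removes this bias in linear regression. In their setting the bias comes from residuals that remain nonzero at the optimum. Here all residuals vanish at the optimum, yet the bias changes the exponent of the best schedule. We know of no earlier polynomial separation of the three rules under geometric mixing.

**Proof techniques.** We use the Moreau envelope as a potential, following Davis & Drusvyatskiy (2019); Alacaoglu & Lyu (2023) use it with dependent data. Our decoupling lemma combines martingale approximation (Gordin, 1969) with the idea of replacing one input at a time (Wu, 2005). Confinement uses a version of the Łojasiewicz finite-length argument (Absil et al., 2005).

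## 2 PRELIMINARIES

**Notations:** We write $\gamma:=\beta-3/4$ and $T_t:=\sum_{s<t}\eta_s$. The letter $C$ denotes constants that may change from line to line. They depend only on $d$ and the constants in Assumptions 2.1 and 2.3, unless stated otherwise.

Let $f(\theta;\xi)=\frac12\|e(\theta;\xi)\|^2$. The vector-valued residual $e$ is jointly measurable and continuously differentiable in $\theta$, with Jacobian $J(\theta;\xi)$. The initial point $\theta_0$ is deterministic and $F(\theta_0)<\infty$.

**Assumption 2.1.** *Let $\mathcal U$ be the closed ball of radius $R$ around $\theta_0$. The following hold on $\mathcal U$, for every $\xi$.*

- *(i) **Smooth residuals:** $\|J(\theta;\xi)\|\le L$, and $J(\cdot\,;\xi)$ is $L$-Lipschitz.*
- *(ii) **Loss-dependent noise:** $\|e(\theta;\xi)\|^2\le KF(\theta)$.*
- *(iii) **Local gradient domination:** $\|\nabla F(\theta)\|^2\ge\alpha F(\theta)^{2\beta}$, with $\alpha>0$ and $\beta\in[1/2,1)$.*

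Condition (ii) is automatic for a finite training set, with $K=2/\min_\xi\pi(\xi)$. By equivalence of norms, it also holds when $e$ is a polynomial of bounded degree in $\xi$ and the data range over the compact support of $\pi$. Condition (iii) holds near each zero of an analytic $F$, by the Łojasiewicz inequality.

The following elementary fact shows that exponents between $1/2$ and $3/4$ give no new cases. (See Appendix A.)

**Lemma 2.2.** *If Assumption 2.1 holds with $\beta<3/4$, then $F$ satisfies the PL inequality near each of its zeros in the interior of $\mathcal U$.*

From now on we take $\beta\in[3/4,1)$. The endpoint $3/4$ is the exponent of a quartic minimum.

### 2.1 Dependence of the data stream

We use the geometric form of the $\phi$-mixing condition of Agarwal & Duchi (2013).

**Assumption 2.3.** *The stream $(\xi_i)_{i\ge1}$ is stationary on a standard Borel space, with marginal $\pi$. Let $\mathcal G_i=\sigma(\xi_1,\dots,\xi_i)$. There are $M\ge1$ and $\rho\in(0,1)$ such that, almost surely,*
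$$2\,d_{\rm TV}\big(\mathbb P(\xi_{i+k}\in\cdot\mid\mathcal G_i),\pi\big)\le M\rho^k\qquad(i\ge0,\ k\ge1).$$

### 2.2 Sampling rules and the coupling coefficient

A *schedule* consists of deterministic non-increasing step sizes $\eta_t\in(0,1]$ and deterministic non-decreasing positive integers $B_t$ and $r_t$. Update $t$ uses a set $I_t$ of $B_t$ consecutive indices, where $\min I_0=1$ and $\min I_{t+1}=\max I_t+r_t$:
$$\theta_{t+1}=\theta_t-\frac{\eta_t}{B_t}\sum_{j\in I_t}\nabla f(\theta_t;\xi_j).\tag{1}$$
The *observation cost* of $\theta_t$ is $n_t:=\max I_{t-1}$, with $n_0=0$. It includes discarded observations. We set $\mathcal F_t=\mathcal G_{n_t}$.

Mini-batching means $r_t\equiv1$, subsampling means $B_t\equiv1$, and single-sample SGD means both. Some restriction such as monotonicity is needed to tell the rules apart, since inserting negligible steps imitates subsampling.

Define the *coupling coefficient*
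$$\kappa_t:=\frac{\eta_t\rho^{r_t}}{B_t^2}.\tag{2}$$
The conditional bias of a batch has relative size $\rho^r/B$. This bias is itself centered, and it accumulates only through its correlation with the iterate. The observations responsible for it enter the iterate with weight $\eta/B$. The product of these two factors is (2).

## 3 LOCALIZED LAST-ITERATE CONVERGENCE

**Theorem 3.1.** *Suppose Assumptions 2.1 and 2.3 hold with $\beta\in[3/4,1)$, and put $c=\min\{1,\alpha\}/512$. There are $\eta_*,\varepsilon_*,C>0$, depending only on $d$ and the constants in the assumptions, with the following property. Let $F(\theta_0)\le\varepsilon_0$ with $0<\varepsilon_0\le\varepsilon_*$, and set*
$$\varepsilon_t:=\big(\varepsilon_0^{-(2\beta-1)}+c\,T_t\big)^{-1/(2\beta-1)}.$$
*Suppose the schedule satisfies $\eta_0\le\eta_*$, $T_t\to\infty$, and*
$$\kappa_t\le\eta_*\,\varepsilon_t^{\,\beta-3/4}\qquad\text{for all }t.\tag{3}$$
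*Then there is an event $\Omega$ with $\mathbb P(\Omega)\ge1-\varepsilon_0$ on which the iterates stay in $\mathcal U$ and converge to a zero of $F$. Moreover,*
$$\mathbb E[F(\theta_t)\mathbb 1_\Omega]\le C\varepsilon_t\qquad\text{for all }t.\tag{4}$$
*Condition (3) is automatic if $\beta=3/4$, and it can be omitted if the data are independent.*

The proof is in Appendix B. At loss level $\varepsilon$, the residuals are nearly affine on balls of radius about $\varepsilon^{1/4}$. SGD stays in such a ball while $T_t$ advances by about $\varepsilon^{-1/2}$. During this time, gradient domination supplies a displacement of order $\varepsilon^{\beta-1/2}$. Fluctuations contribute only $\varepsilon^{1/2}$, because the noise is small in directions of small curvature. Dependence contributes $\kappa_t\varepsilon^{1/4}$, which leads to (3).

Each sampling rule can meet (3) by adjusting one parameter.

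**Corollary 3.2.** *In the setting of Theorem 3.1, with $\varepsilon_*\le1/20$, each schedule below has the following property. For every $\varepsilon<\varepsilon_0$ there is a deterministic $t$ with $\mathbb P(F(\theta_t)\le\varepsilon)\ge0.9$ and the stated cost.*

- *(i) **Single-sample SGD** with $\eta_t=\eta_*\varepsilon_t^\gamma$ has $n_t\le C\varepsilon^{-(2\beta-1)-\gamma}$.*
- *(ii) **Mini-batching** with $\eta_t=\eta_*$ and $B_t=\lceil\varepsilon_t^{-\gamma/2}\rceil$ has $n_t\le C\varepsilon^{-(2\beta-1)-\gamma/2}$.*
- *(iii) **Subsampling** with $\eta_t=\eta_*$ and $r_t=1+\lfloor\gamma\log\varepsilon_t/\log\rho\rfloor$ has $n_t\le C\varepsilon^{-(2\beta-1)}(1+\gamma\log(1/\varepsilon))$.*

*For independent data, single-sample SGD with $\eta_t=\eta_*$ has $n_t\le C\varepsilon^{-(2\beta-1)}$.*

*Proof.* Since $\varepsilon_t$ depends only on earlier step sizes, the schedules are well defined. They are monotone and satisfy (3). In (i), a bounded $T_t$ would keep $\eta_t$ bounded below, so $T_t\to\infty$.

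Let $t$ be the first index at which the right side of (4) is at most $\varepsilon/20$. Markov's inequality gives the probability bound. We have $T_t\le C\varepsilon^{-(2\beta-1)}$, and $\varepsilon_s\ge\varepsilon/C$ for $s<t$. The costs follow from $n_t\le T_t\max_{s<t}(B_s+r_s-1)/\eta_s$. ∎

## 4 MATCHING LOWER BOUNDS

Put $k=1/(2-2\beta)\ge2$, and let $c_*>0$ be a small constant depending only on $\beta$.

The baseline $\varepsilon^{-(2\beta-1)}$ is necessary even without noise. For the scalar residual $e(y)=c_*|y|^k$ and $y_0\in(0,1]$, the update is $y_{t+1}=y_t(1-\eta_tkc_*^2y_t^{2k-2})$. Hence $y_t^{2-2k}\le y_0^{2-2k}+Ct$, and reaching loss $\varepsilon$ takes order $\varepsilon^{-(2\beta-1)}$ updates. This accounts for the first row and the $\beta=3/4$ column of the table.

For the rest of this section, let $\beta>3/4$. Fix any $\rho\in(0,1)$. Let $(\xi_i)$ be the stationary symmetric Markov chain on $\{-1,1\}$ with $\mathbb E[\xi_{i+1}\mid\xi_i]=\rho\xi_i$. It satisfies Assumption 2.3 with $M=1$. For $\theta=(x,y)\in\mathbb R^2$, consider
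$$e(\theta;\xi)=\big(x-\xi a(y),\ b(y)\big),\qquad F(\theta)=\tfrac12x^2+W(y),\qquad W=\tfrac12(a^2+b^2).$$
If $\bar\xi_t$ is the mean of batch $t$, then (1) reads
$$x_{t+1}=(1-\eta_t)x_t+\eta_t\bar\xi_t\,a(y_t),\qquad y_{t+1}=y_t-\eta_tW'(y_t)+\eta_t\bar\xi_t\,x_t\,a'(y_t).\tag{5}$$

Informally, $x_t$ remembers recent observations and is therefore correlated with the next one. For single-sample SGD with $y$ frozen and a small step $\eta$, this correlation is about $\eta(\omega-1)a(y)/2$, where $\omega$ is the long-run variance of the stream. The coordinate $y$ then feels an extra drift of order $\kappa_t\,aa'$. We choose $a$ and $b$ so that $aa'$ is much larger than $W'$.

### 4.1 One instance for all schedules

Let $\Phi$ be a smooth function on $(0,\infty)$ equal to $y^{1-k/2}$ on $(0,1/4]$ and to $\pi/2$ on $[1/2,\infty)$. Set $a(0)=b(0)=0$ and
$$a(y)=c_*|y|^k\cos\Phi(|y|),\qquad b(y)=c_*|y|^k\sin\Phi(|y|).\tag{6}$$
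The population loss is the convex function $F=\frac12(x^2+c_*^2|y|^{2k})$.

**Theorem 4.1.** *Let $\beta\in(3/4,1)$ and $\theta_0=(0,y_0)$ with $y_0\in(0,1]$. Problem (6) satisfies Assumption 2.1 with $R=1$ and constants depending only on $\beta$. For every integer $m\ge1$ there is $C=C(\beta,\rho,m)$ such that, for all $\varepsilon$ below a threshold depending only on $(\beta,\rho,m,y_0)$, every schedule and every $t$,*
$$\mathbb P\Big(\min_{s\le t}F(\theta_s)\le\varepsilon\Big)\le C\varepsilon^{2\beta-1}\sum_{s<t}\eta_s\Big(\mathbb 1\{\kappa_s\le C\varepsilon^{\beta-3/4}\}+\varepsilon^m\Big).\tag{7}$$
*The same bound holds for the minimum of $F$ over the convex hull of $\theta_0,\dots,\theta_t$.*

The proof is in Appendix C. Updates with $\kappa_s>C\varepsilon^{\beta-3/4}$ contribute almost nothing toward reaching loss $\varepsilon$, and averaging the iterates does not help.

**Corollary 4.2.** *On this problem, let $\varepsilon$ be small and suppose $\mathbb P(\min_{s\le t}F(\theta_s)\le\varepsilon)\ge0.1$.*

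- *(i) For every single-sample schedule, $n_t\ge\varepsilon^{-(2\beta-1)-\gamma}/C$.*
- *(ii) For every mini-batch schedule, $n_t\ge\varepsilon^{-(2\beta-1)-\gamma/2}/C$.*
- *(iii) For every schedule, including those that combine gaps and batches, $n_t\ge\varepsilon^{-(2\beta-1)}\log(1/\varepsilon)/C$.*

*If $\eta_t$, $B_t$ and $r_t$ are all constant, then $t^pF(\theta_t)\to\infty$ almost surely for every $p>0$.*

*Proof.* Take $m=1$ in (7), and consider an index $s$ with $\kappa_s\le C\varepsilon^\gamma$.

In case (i), $\eta_s\le C\varepsilon^\gamma$, so the sum in (7) is at most $Cn_t\varepsilon^\gamma$. In case (ii), $\eta_s\le\sqrt{\eta_s}\le CB_s\varepsilon^{\gamma/2}$, so the sum is at most $Cn_t\varepsilon^{\gamma/2}$. In case (iii),
$$\tfrac\gamma2\log(1/\varepsilon)\le\log(1/\kappa_s)\le C(B_s+r_s-1)/\eta_s.$$
Since $\sum_{s<t-1}(B_s+r_s-1)\le n_t$, the sum is at most $1+Cn_t/\log(1/\varepsilon)$.

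For a constant schedule, the indicator vanishes once $\varepsilon$ is small. Take $\varepsilon=t^{-p/2}$ and $m\ge6/p$. Then (7) is $O(t^{-2})$, and the Borel–Cantelli lemma applies. ∎

For small $y_0$, Corollary 3.2 applies to the same problem. This completes the table.

### 4.2 Quadratic residuals

The residuals in (6) have Lipschitz derivatives but oscillate near the minimum. The trapping effect does not depend on this oscillation.

**Proposition 4.3.** *Let $\beta\in(3/4,1)$, $w=\varepsilon^{1/4}$, and*
$$a(y)=\sqrt{2+\varepsilon^\gamma}\;wy,\qquad b(y)=y(y-4w),\qquad\theta_0=(0,4w).$$
*For small $\varepsilon$, Assumption 2.1 holds with $R=1$ and constants independent of $\varepsilon$, and $F(\theta_0)\le24\varepsilon$. For every integer $m\ge1$ there is $C=C(\beta,\rho,m)$ such that, for all sufficiently small $\varepsilon$, every schedule and every $t$,*
$$\mathbb P\Big(\min_{s\le t}F(\theta_s)\le\varepsilon\Big)\le C\sum_{s<t}\eta_s\big(\mathbb 1\{\kappa_s\le C\varepsilon^{\beta-3/4}\}+\varepsilon^m\big).$$

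So the exponent in (3) cannot be lowered, even for quadratic residuals with bounded coefficients.

## 5 CONCLUSION

Near an interpolating minimum, the effect of dependence on SGD is decided by comparing $\eta\rho^r/B^2$ with $F^{\beta-3/4}$. Quartic minima need no correction. At flatter minima the coupling must in general vanish with the loss. Reducing it by a factor $N$ multiplies the observation cost by $N$ if one shrinks the step, by $\sqrt N$ if one enlarges the batch, and by $\log N$ if one skips data.

The lower bounds concern iteration (1) with deterministic monotone schedules, and do not cover methods that store and replay data. The sharp exponents for polynomially mixing streams, and for a fixed analytic model, remain open.

## REFERENCES

P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, 16(2), 2005.

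A. Agarwal and J. C. Duchi. The generalization ability of online algorithms for dependent data. *IEEE Transactions on Information Theory*, 59(1), 2013.

A. Alacaoglu and H. Lyu. Convergence of first-order methods for constrained nonconvex optimization with dependent data. *ICML*, 2023.

Anonymous. Non-convex online SGD with dependent data: Last-iterate convergence and temporal preconditioning. Under review at ICLR, 2027.

G. Bresler, P. Jain, D. Nagaraj, P. Netrapalli, and X. Wu. Least squares regression with Markovian data: Fundamental limits and algorithms. arXiv:2006.08916, 2020.

D. L. Burkholder. Distribution function inequalities for martingales. *Annals of Probability*, 1(1), 1973.

D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization*, 29(1), 2019.

J. C. Duchi, A. Agarwal, M. Johansson, and M. I. Jordan. Ergodic mirror descent. *SIAM Journal on Optimization*, 22(4), 2012.

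I. Fatkhullin, J. Etesami, N. He, and N. Kiyavash. Sharp analysis of stochastic optimization under global Kurdyka–Łojasiewicz inequality. *NeurIPS*, 2022.

M. I. Gordin. The central limit theorem for stationary processes. *Doklady Akademii Nauk SSSR*, 188, 1969.

D. Huo, Y. Chen, and Q. Xie. Bias and extrapolation in Markovian linear stochastic approximation with constant stepsizes. *ACM SIGMETRICS*, 2023.

A. Kar, S. Chandak, R. Singh, E. Moulines, S. Bhatnagar, and N. Bambos. High-probability bounds for SGD under the Polyak–Łojasiewicz condition with Markovian noise. arXiv:2603.14514, 2026.

S. Kassing and T. Kruse. Optimal asymptotic rates for (stochastic) gradient descent under the local PL-condition: A geometric approach. arXiv:2605.14663, 2026.

S. Ma, Z. Chen, Y. Zhou, K. Ji, and Y. Liang. Data sampling affects the complexity of online SGD over dependent data. *UAI*, 2022.

D. Sarkar, A. Chakrabartty, and V. Aggarwal. High-probability PL-SGD with Markovian noise: Optimal mixing and tail dependence. arXiv:2606.26316, 2026.

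S. Weissmann, S. Klein, W. Azizian, and L. Döring. Almost sure convergence of stochastic gradient methods under gradient domination. *Transactions on Machine Learning Research*, 2025.

W. B. Wu. Nonlinear system theory: Another look at dependence. *Proceedings of the National Academy of Sciences*, 102(40), 2005.

## A PROOF OF LEMMA 2.2

Translate the zero to the origin and let $H=\int J(0;\xi)^\top J(0;\xi)\,\pi(d\xi)$. Write $\theta=(x,y)$, with $x$ in the range of $H$ and $y$ in its kernel. By Assumption 2.1,
$$\nabla F(\theta)-\nabla F(\theta')=H(\theta-\theta')+O\big((\|\theta\|+\|\theta'\|)\|\theta-\theta'\|\big).$$
Hence, for small $y$, the function $F(\cdot,y)$ is uniformly strongly convex on a small fixed ball and has an interior minimizer $x(y)$.

The function $G(y)=F(x(y),y)$ is $C^1$, and $\|\nabla G(y)\|=\|\nabla F(x(y),y)\|\ge\sqrt\alpha\,G(y)^\beta$. Since $J(0;\xi)$ annihilates $\ker H$ for almost every $\xi$, we also have $G(y)\le F(0,y)\le C\|y\|^4$.

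Suppose $G(y_0)>0$ for a small $y_0$. Put $\sigma=(1-\beta)\sqrt\alpha/2$, and maximize $G(y)^{1-\beta}-\sigma\|y-y_0\|$ over $\|y-y_0\|\le\|y_0\|$. At the maximizer, $G>0$ and $\|\nabla G^{1-\beta}\|\ge2\sigma$, so it lies on the boundary. This gives $\sigma\|y_0\|\le C\|y_0\|^{4(1-\beta)}$, which fails for small $y_0$ because $4(1-\beta)>1$.

Thus $G$ vanishes near the origin, and strong convexity in $x$ gives the PL inequality. ∎

## B PROOF OF THEOREM 3.1

Put $q=3/(1-\beta)$. We choose three small numbers $c_0,\eta_*,\varepsilon_*\in(0,1)$, in this order. The constants $C$ in Section B.1 do not depend on them. We always assume $2L^2\eta_*\le1$.

Let $u=\sqrt F$. For a probability measure $\mu$, write $f(\theta;\mu)=\int f(\theta;\xi)\,\mu(d\xi)$, and similarly for other functions of $\xi$. On $\mathcal U$, the functions $u$ and $\nabla f(\cdot\,;\mu)$ are $C$-Lipschitz, and
$$\|\nabla f(\theta;\mu)\|^2\le2L^2f(\theta;\mu)\le Cu(\theta)^2,\tag{8}$$
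$$\|e(\theta';\xi)-e(\theta;\xi)-J(\theta;\xi)(\theta'-\theta)\|\le\tfrac L2\|\theta'-\theta\|^2.\tag{9}$$
Consequently, within $\mathcal U$, a step $\theta\mapsto\theta-\eta\nabla f(\theta;\mu)$ multiplies $u$ by at most $1+C\eta$. It multiplies distances by at most the same factor.

Let $\mu_t$ be the empirical measure of batch $t$, and put $u_t=u(\theta_t)$ and $f_t=f(\theta_t;\mu_t)$.

### B.1 One block of updates

Fix $\varepsilon\le\varepsilon_*$, and let
$$\lambda=c_0\varepsilon^{-1/2},\qquad V_\lambda(\theta)=\min_{p\in\mathcal U}\Big\{F(p)+\frac{\|\theta-p\|^2}{2\lambda}\Big\}.$$
Fix indices $S<N$ with $\lambda/4\le T_N-T_S\le\lambda/2$. In this subsection we condition on $\mathcal F_S$, and $\|\cdot\|_q$ is the conditional $L^q$ norm. We assume
$$\|\theta_S-\theta_0\|\le R/2,\qquad V_\lambda(\theta_S)\le\varepsilon.\tag{10}$$
Let $p$ be a measurably chosen minimizer in $V_\lambda(\theta_S)$, and put $z_t=\theta_t-p$. Since $\lambda\varepsilon=c_0\sqrt\varepsilon$ is small, $p$ is interior to $\mathcal U$. Therefore
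$$F(p)\le\varepsilon,\qquad\|z_S\|^2\le2\lambda\varepsilon,\qquad\nabla F(p)=z_S/\lambda.\tag{11}$$

The first lemma holds for arbitrary data.

**Lemma B.1.** *Let $\vartheta_S=\theta_S$ and $\vartheta_{t+1}=\vartheta_t-\eta_t\nabla f(\vartheta_t;\mu'_t)$, for any probability measures $\mu'_t$. For $S\le n\le N$, we have $\vartheta_n\in\mathcal U$ and*
$$\|\vartheta_n-p\|^2+\sum_{t=S}^{n-1}\eta_tf(\vartheta_t;\mu'_t)\le(K+3)\lambda\varepsilon.$$

*Proof.* Let $\theta=p+z\in\mathcal U$. By (9) and Assumption 2.1(ii),
$$\langle\nabla f(\theta;\xi),z\rangle\ge\|e(\theta;\xi)\|^2-\|e(\theta;\xi)\|\Big(\sqrt{K\varepsilon}+\tfrac L2\|z\|^2\Big)\ge f(\theta;\xi)-K\varepsilon-\tfrac{L^2}4\|z\|^4.$$
Together with (8), this gives
$$\|z-\eta_t\nabla f(\theta;\mu)\|^2\le\|z\|^2-\eta_tf(\theta;\mu)+\eta_t\Big(2K\varepsilon+\tfrac{L^2}2\|z\|^4\Big).$$
If $\|z\|^2\le(K+3)\lambda\varepsilon$, then $\frac{L^2}2\|z\|^4\le2\varepsilon$ for small $c_0$. The bound follows by induction from (11) and $T_N-T_S\le\lambda/2$. It keeps each iterate in $\mathcal U$ when $\varepsilon_*$ is small. ∎

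In particular, $Y:=\max_{S\le t\le N}\|u_t\|_q$ is finite. The next lemma is the only place where mixing is used.

**Lemma B.2.** *Let $\nu(\theta;\xi)$ be $1$-Lipschitz in $\theta\in\mathcal U$, with $|\nu(\theta;\xi)|\le u(\theta)$ and $\nu(\theta;\pi)=0$. Let $n\le N$, and let $w_S,\dots,w_{n-1}\ge0$ satisfy $w_{t+1}\le(1+2L^2\eta_*)w_t$. Both $\nu$ and the weights may depend on $\mathcal F_S$. Then*
$$\Big|\sum_tw_t\,\nu(\theta_t;\mu_t)\Big|\le C\kappa_S\sum_tw_t\sqrt{f_t}+Z,\qquad\|Z\|_q\le CY\Big(\sum_tw_t^2\Big)^{1/2},$$
*for some $Z\ge0$. For independent data, $\kappa_S$ may be replaced by $0$.*

*Proof.* Put $i_0=n_S$. For $i\ge i_0$, let $\theta^{(i)}_t$ be the trajectory from $\theta_S$ obtained by replacing each point mass $\delta_{\xi_j}$ with $j>i$ by $\pi$ in the batch measures. It is $\mathcal G_i$-measurable, and it stays in $\mathcal U$ by Lemma B.1. For $j\in I_t$, we have $\theta_t^{(j)}=\theta_t$.

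For $i\le j$, define $\nu_{i,j}(\theta)=\int\nu(\theta;\xi)\,\mathbb P(\xi_j\in d\xi\mid\mathcal G_i)$. By Assumption 2.3, $|\nu_{i,j}|\le M\rho^{j-i}u$, and $\nu_{i,j}$ is $M\rho^{j-i}$-Lipschitz. For $j\in I_t$, telescoping gives
$$\nu(\theta_t;\xi_j)=\nu_{i_0,j}(\theta_t^{(i_0)})+\sum_{i=i_0+1}^j(\nu_{i,j}-\nu_{i-1,j})(\theta_t^{(i-1)})+\sum_{i=i_0+1}^j\Big[\nu_{i,j}(\theta_t^{(i)})-\nu_{i,j}(\theta_t^{(i-1)})\Big].$$
Multiply by $w_t/B_t$ and sum over $j\in I_t$ and $t$. We bound the three contributions separately. Each involves a geometric series with ratio $\rho(1+C\eta_*)^2$, which is at most $(1+\rho)/2$ for small $\eta_*$.

*Initial term.* We have $u(\theta_t^{(i_0)})\le(1+C\eta_*)^{t-S}u_S$ and $\min I_t-i_0\ge t-S$. So this contribution is at most $Cw_Su_S$ in absolute value.

*Martingale term.* Collect the terms with a given $i$ into $D_i$. Since $\theta_t^{(i-1)}$ is $\mathcal G_{i-1}$-measurable, the $D_i$ are martingale differences for $(\mathcal G_i)$.

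Let $s=s(i)$ be the first index with $\max I_s\ge i$. Then $\theta_s^{(i-1)}=\theta_s$. For $t\ge s$,
$$u(\theta_t^{(i-1)})\le(1+C\eta_*)^{t-s}u_s,\qquad\sum_{j\in I_t,\ j\ge i}\rho^{j-i}\le C\rho^{\operatorname{dist}(i,I_s)+t-s}.$$
As $B_t\ge B_s$, it follows that $|D_i|\le C\rho^{\operatorname{dist}(i,I_s)}w_su_s/B_s$. Also $\sum_{i:\,s(i)=s}\rho^{2\operatorname{dist}(i,I_s)}\le CB_s$. For $q\ge2$, Burkholder's (1973) inequality and Minkowski's inequality give
$$\Big\|\sum_iD_i\Big\|_q^2\le C\sum_i\|D_i\|_q^2\le CY^2\sum_sw_s^2.$$

*Coupling term.* The difference $\theta_t^{(i)}-\theta_t^{(i-1)}$ vanishes unless $i\in I_s$ for some $s<t$. In that case the two trajectories use different measures only at step $s$, so
$$\|\theta_t^{(i)}-\theta_t^{(i-1)}\|\le C\frac{\eta_s}{B_s}u_s(1+C\eta_*)^{t-s}.$$
Moreover, $\sum_{i\in I_s}\sum_{j\in I_t}\rho^{j-i}\le C\rho^{r_s+t-s-1}$. Summing over $t>s$ bounds this contribution by $C\sum_s\kappa_sw_su_s$. For independent data it is zero, because $\nu_{i,j}=0$ when $i<j$.

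Since $\kappa_s\le\kappa_S$, we have shown
$$\Big|\sum_tw_t\nu(\theta_t;\mu_t)\Big|\le C\kappa_S\sum_tw_tu_t+Z,\tag{12}$$
with $Z$ as in the statement.

It remains to replace $u_t$ by $\sqrt{f_t}$. Apply (12) to a constant multiple of $\|e(\theta;\xi)\|-\int\|e(\theta;\cdot)\|\,d\pi$. Assumption 2.1(ii) gives $\int\|e(\theta;\cdot)\|\,d\pi\ge2u(\theta)/\sqrt K$, and Jensen's inequality gives $\int\|e(\theta_t;\cdot)\|\,d\mu_t\le\sqrt{2f_t}$. Hence
$$\frac2{\sqrt K}\sum_tw_tu_t\le\sum_tw_t\sqrt{2f_t}+C\kappa_S\sum_tw_tu_t+Z',$$
where $Z'$ obeys the same moment bound. Since $\kappa_S\le\eta_*$, the middle term on the right can be absorbed into the left side. Substituting in (12) finishes the proof. ∎

**Lemma B.3.** *Under (10),*
$$Y\le C(\sqrt\varepsilon+u_S),\qquad\|u_N\|_q\le C\sqrt\varepsilon+u_S/4.\tag{13}$$
*Moreover, there is $Z\ge0$ with $\|Z\|_q\le C(\sqrt\varepsilon+u_S)$ such that*
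$$\|z_N\|\le\tfrac78\|z_S\|+C\kappa_S\sqrt{\lambda\varepsilon}+Z.\tag{14}$$
*For independent data, $\kappa_S$ may be replaced by $0$.*

*Proof.* **Step 1: the noise is small in flat directions.** Put $J_\xi=J(p;\xi)$ and $H=\int J_\xi^\top J_\xi\,\pi(d\xi)$. By (9) and the triangle inequality in $L^2(\pi)$,
$$\big|\sqrt2\,u(p+z)-\|H^{1/2}z\|\big|\le C\sqrt\varepsilon\qquad\text{if }\|z\|^2\le(K+3)\lambda\varepsilon.\tag{15}$$
Let $v$ be a unit eigenvector of $H$ with eigenvalue $h\in[0,L^2]$, and put $\hat h=h+1/\lambda$. Take $z=\sqrt{\lambda\varepsilon}\,v$. By (9), Assumption 2.1(ii) and (15),
$$\|J_\xi z\|\le\|e(p+z;\xi)\|+\|e(p;\xi)\|+\tfrac L2\|z\|^2\le C\big(\sqrt\varepsilon+\sqrt{h\lambda\varepsilon}\big).$$
Thus $\|J_\xi v\|\le C\hat h^{1/2}$ for every $\xi$. It follows that
$$\nu(\theta;\xi)=\hat h^{-1/2}\Big(\langle J_\xi v,e(\theta;\xi)\rangle-\int\langle J_{\xi'}v,e(\theta;\xi')\rangle\,\pi(d\xi')\Big)$$
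satisfies the hypotheses of Lemma B.2 after division by a constant.

**Step 2: the recursion in one direction.** Put $\zeta_t=\langle v,z_t\rangle$. In (1), replace $J(\theta_t;\xi)$ by $J_\xi$, and expand the $\pi$-average using (9) and (11). This gives
$$\zeta_{t+1}=(1-\eta_th)\zeta_t-\eta_t\zeta_S/\lambda-\eta_t\hat h^{1/2}\nu(\theta_t;\mu_t)-\eta_tR_t,$$
where $|R_t|\le C(\sqrt h\,\|z_t\|^2+\|z_t\|\sqrt{f_t})$.

Fix $n\in[S,N]$. Set $P_t=\prod_{s=t+1}^{n-1}(1-\eta_sh)$ and $w_t=\eta_tP_t\hat h^{1/2}$. These weights are admissible in Lemma B.2. With all sums over $S\le t<n$,
$$\zeta_n=m_n\zeta_S-\sum w_t\nu(\theta_t;\mu_t)-\sum\eta_tP_tR_t,\qquad m_n=P_{S-1}-\frac1\lambda\sum\eta_tP_t.\tag{16}$$
Telescoping gives $h\sum\eta_tP_t\le1$, so $\hat h\sum\eta_tP_t\le2$. Therefore
$$\sum w_t^2/\eta_t\le2,\qquad\sum w_t^2\le2\eta_*,\qquad\hat h^{1/2}\sum w_t\le2.\tag{17}$$
Since $P_{S-1}\le P_t\le1$, we have $-\tau\le m_n\le1-\tau$ for $\tau=(T_n-T_S)/\lambda$. Also $P_{S-1}\le e^{-h\lambda/4}$ when $n=N$. Together with $\hat h\sum\eta_tP_t\le2$, these facts give
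$$|m_n|\le1,\qquad|m_N|\le\tfrac34,\qquad\sqrt h\,|m_N|\le C\lambda^{-1/2}.\tag{18}$$

**Step 3: the loss.** Multiply (16) by $\sqrt h$. By Lemma B.1 and Cauchy–Schwarz,
$$\sqrt h\sum\eta_tP_t|R_t|\le C\lambda\varepsilon\le C\sqrt\varepsilon.$$
By Lemma B.2, (17), $\sqrt{f_t}\le Cu_t$ and $\kappa_S\le\eta_*$,
$$\Big\|\sqrt h\sum w_t\nu(\theta_t;\mu_t)\Big\|_q\le C\sqrt{\eta_*}\,Y.$$
Sum over an orthonormal eigenbasis of $H$, and use (11), (15) and (18). We obtain
$$\|u_n\|_q\le C(\sqrt\varepsilon+u_S)+C\sqrt{\eta_*}\,Y,\qquad\|u_N\|_q\le C\sqrt\varepsilon+C\sqrt{\eta_*}\,Y.$$
For small $\eta_*$, these imply (13).

**Step 4: the distance to $p$.** For a sequence $(X_t)$, let $\overline X$ be its root mean square over $S\le t<N$, with weights proportional to $\eta_t$. By Cauchy–Schwarz and Lemma B.1,
$$\sum\eta_tP_t|R_t|\le C\Big(\sum\eta_t\|z_t\|^4\Big)^{1/2}+C\Big(\sum\eta_t\|z_t\|^2\Big)^{1/2}\Big(\sum\eta_tf_t\Big)^{1/2}\le C\lambda\sqrt\varepsilon\;\overline z=Cc_0\overline z.$$
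Similarly, (17) gives $\sum w_t\sqrt{f_t}\le C\sqrt{\lambda\varepsilon}$. Applying Lemma B.2 to (16) in each eigendirection yields
$$\|z_n\|\le\|z_S\|+C\kappa_S\sqrt{\lambda\varepsilon}+Z_n+Cc_0\overline z,\qquad\|Z_n\|_q\le CY.\tag{19}$$
For $n=N$, the first term can be replaced by $\frac34\|z_S\|$.

Choose $c_0$ so that the coefficient of $\overline z$ in (19) is at most $1/16$. Taking root mean squares gives
$$\overline z\le2\big(\|z_S\|+C\kappa_S\sqrt{\lambda\varepsilon}+\overline Z\big).$$
By Minkowski's inequality, $\|\overline Z\|_q\le CY$. Substituting in (19) for $n=N$ proves (14). ∎

### B.2 Joining the blocks

Define deterministic times by $t_0=0$ and
$$\bar\varepsilon_j=\varepsilon_{t_j},\qquad\lambda_j=c_0\bar\varepsilon_j^{-1/2},\qquad t_{j+1}=\min\{t:T_t-T_{t_j}\ge\lambda_j/4\}.$$
For small $\varepsilon_*$ we have $\lambda_j\ge4$, so $T_{t_{j+1}}-T_{t_j}\le\lambda_j/2$. Because $\beta\ge3/4$, we have $\lambda_j\bar\varepsilon_j^{2\beta}\le\bar\varepsilon_j$. The definition of $\varepsilon_t$ and Bernoulli's inequality then give
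$$\bar\varepsilon_{j+1}\ge\bar\varepsilon_j-c\lambda_j\bar\varepsilon_j^{2\beta}\ge\bar\varepsilon_j/2.\tag{20}$$

Let $V_j=V_{\lambda_j}(\theta_{t_j})$. We construct decreasing events $\Omega_j\in\mathcal F_{t_j}$ on which (10) holds for block $j$, with $\varepsilon=\bar\varepsilon_j$. Take $\Omega_0$ to be the whole space. Given $\Omega_j$, let $Z_{(j)}$ be the variable in (14) for block $j$, and put
$$\Omega_{j+1}=\Omega_j\cap\big\{Z_{(j)}\le\tfrac{\sqrt c}4\lambda_j\bar\varepsilon_j^\beta\big\},\qquad\Omega=\bigcap_j\Omega_j.$$
We now verify both parts of (10) on $\Omega_{j+1}$.

**Descent of the envelope.** Write $\varepsilon=\bar\varepsilon_j$ and $\lambda=\lambda_j$. Let $p_j$ be the minimizer defining $V_j$, and put $X_j=\|\theta_{t_j}-p_j\|$. Condition (3) gives $\kappa_{t_j}\sqrt{\lambda\varepsilon}\le\eta_*c_0^{-1/2}\lambda\varepsilon^\beta$. This is the only use of (3), and it is unnecessary for independent data. For small $\eta_*$, (14) therefore gives
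$$\|\theta_{t_{j+1}}-p_j\|\le\tfrac78X_j+\tfrac{\sqrt c}2\lambda\varepsilon^\beta\qquad\text{on }\Omega_{j+1}.\tag{21}$$
Use $p_j$ as a competitor in $V_{j+1}$. Since $\lambda_{j+1}\ge\lambda$ and $(\frac78X+E)^2\le\frac78X^2+8E^2$,
$$V_{j+1}\le V_j-\frac{X_j^2}{16\lambda}+c\lambda\varepsilon^{2\beta}.\tag{22}$$

We claim that $V_j-X_j^2/(16\lambda)\le\varepsilon-2c\lambda\varepsilon^{2\beta}$. Recall that $V_j\le\varepsilon$ and $\lambda\varepsilon^{2\beta}\le\varepsilon$. The claim is then immediate if $V_j\le\varepsilon/2$ or $X_j^2/(2\lambda)\ge\varepsilon/4$. Otherwise $F(p_j)\ge\varepsilon/4$, and (11) with gradient domination gives $X_j^2\ge\alpha\lambda^2\varepsilon^{2\beta}/16$, which also suffices.

By (20) and (22), we conclude that $V_{j+1}\le\bar\varepsilon_{j+1}$.

**Confinement.** On $\Omega_{j+1}$, combine (21) and (22) for each $i\le j$ with the inequality $2X\le\lambda\varepsilon^\beta+X^2/(\lambda\varepsilon^\beta)$. This gives
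$$\|\theta_{t_{i+1}}-\theta_{t_i}\|\le C\lambda_i\bar\varepsilon_i^\beta+16\,\bar\varepsilon_i^{-\beta}(V_i-V_{i+1}).$$
By (20) and comparison with an integral,
$$\sum_i\lambda_i\bar\varepsilon_i^\beta\le C\int_0^\infty\big(\varepsilon_0^{1-2\beta}+cT\big)^{-\beta/(2\beta-1)}dT\le C\varepsilon_0^{1-\beta}.$$
Summation by parts and $0\le V_i\le\bar\varepsilon_i$ give
$$\sum_{i\le j}\bar\varepsilon_i^{-\beta}(V_i-V_{i+1})\le\varepsilon_0^{1-\beta}+\sum_{i\ge1}\bar\varepsilon_i\big(\bar\varepsilon_i^{-\beta}-\bar\varepsilon_{i-1}^{-\beta}\big)\le\varepsilon_0^{1-\beta}+\int_0^{\varepsilon_0}\beta s^{-\beta}ds.$$
The path through the block endpoints thus has length at most $C\varepsilon_0^{1-\beta}$, which is at most $R/2$ for small $\varepsilon_*$. This completes the induction.

On $\Omega$, the endpoints converge. By Lemma B.1, all iterates of block $j$ lie in $\mathcal U$ and within $C\bar\varepsilon_j^{1/4}$ of $p_j$. Since $F(p_j)\le\bar\varepsilon_j\to0$, the whole sequence converges to a zero of $F$.

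**Loss and probability.** From here on, norms are unconditional. The second bound in (13) gives
$$\|u_{t_{j+1}}\mathbb 1_{\Omega_{j+1}}\|_q\le C\sqrt{\bar\varepsilon_j}+\tfrac14\|u_{t_j}\mathbb 1_{\Omega_j}\|_q.$$
With (20), induction yields $\|u_{t_j}\mathbb 1_{\Omega_j}\|_q\le C\sqrt{\bar\varepsilon_j}$. The first bound in (13) extends this to $\|u_t\mathbb 1_{\Omega_j}\|_q\le C\sqrt{\varepsilon_t}$ for $t_j\le t\le t_{j+1}$. This proves (4).

We also get $\|Z_{(j)}\mathbb 1_{\Omega_j}\|_q\le C\sqrt{\bar\varepsilon_j}$. Since $\lambda_j\bar\varepsilon_j^\beta=c_0\bar\varepsilon_j^{\beta-1/2}$, Markov's inequality gives
$$\mathbb P(\Omega_j\setminus\Omega_{j+1})\le C\bar\varepsilon_j^{\,q(1-\beta)}=C\bar\varepsilon_j^3.$$
Finally, $T_{t_j}\ge j$, so $\sum_j\bar\varepsilon_j\le\sum_j(1+cj)^{-1/(2\beta-1)}\le C$. Hence $\mathbb P(\Omega^c)\le C\varepsilon_0^2\le\varepsilon_0$ for small $\varepsilon_*$. ∎

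## C PROOFS OF THE LOWER BOUNDS

### C.1 A barrier lemma

Consider iteration (5), and suppose $a'$ is $C$-Lipschitz on an interval containing the iterates up to the time $\tau$ defined next. Let $\chi:\mathbb R\to[0,1]$ be nonzero, compactly supported and $(1/\ell)$-Lipschitz, with $y_0>\max\operatorname{supp}\chi$. Put
$$\tau=\inf\{t:y_t\le\min\operatorname{supp}\chi\}.$$
Call step $t$ *active* if $t<\tau$ and the segment between $y_t$ and $y_{t+1}$ meets $\{\chi>0\}$.

**Lemma C.1.** *Let $\gamma>0$. Suppose that $aa'\ge\varepsilon^{3/4}/C$ on $\{\chi>0\}$, and that at every active step*
$$|x_t|+|a(y_t)|\le C\varepsilon^{1/2},\qquad|a'(y_t)|\le C\varepsilon^{1/4},\qquad|W'(y_t)|\le C\varepsilon^\beta.\tag{23}$$
*Fix an integer $j\ge1$, and put $\Delta=(\varepsilon^{3/4-\gamma}/\ell)^j$. For small $\varepsilon$, with constants that may depend on $j$,*
$$\mathbb P(\tau\le t)\le\frac{C\varepsilon^\beta}{\int\chi^j}\sum_{s<t}\eta_s\big(\mathbb 1\{\kappa_s\le C\varepsilon^\gamma\}+\Delta\big).$$

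*Proof.* Put $\delta=\varepsilon^\gamma$, so that $\varepsilon^\beta=\delta\varepsilon^{3/4}$. Define
$$g_t=\chi(y_{t\wedge\tau})^j,\qquad A_t=\mathbb Eg_t+\Delta,\qquad\Psi_t=\int_{y_{t\wedge\tau}}^\infty\chi(y)^j\,dy.$$
At an inactive step, $g_t=g_{t+1}=0$ and $\Psi_{t+1}=\Psi_t$.

**Step 1: slow variation.** At an active step, $|y_{t+1}-y_t|\le C\eta_t\varepsilon^{3/4}$. Put $h=\varepsilon^{3/4}/\ell$. For $y$ between $y_t$ and $y_{t+1}$, Young's inequality gives
$$|\chi(y)^j-g_t|\le C\big(h\,\chi(y_t)^{j-1}+h^j\big)\le C\delta(g_t+\Delta).\tag{24}$$
In particular,
$$|A_{t+1}-A_t|\le C\delta A_t.\tag{25}$$

**Step 2: the memory stored in $x_t$.** Let $\sigma_t=\xi_{n_t}$ be the last observation used before update $t$. Put $d_t=B_t^{-1}\sum_{i=0}^{B_t-1}\rho^i\in[1/B_t,1]$. For $t\ge1$, the Markov property gives
$$\mathbb E[\bar\xi_t\mid\mathcal F_t]=\rho^{r_{t-1}}d_t\sigma_t,\qquad\mathbb E[\sigma_{t+1}\mid\mathcal F_t]=\rho_t\sigma_t,\qquad\mathbb E[\sigma_{t+1}\bar\xi_t\mid\mathcal F_t]=d_t,$$
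where $\rho_t=\rho^{r_{t-1}+B_t-1}\le\rho$. Define
$$Q_t=\varepsilon^{-3/4}\,\mathbb E[\sigma_tx_ta'(y_t)g_t].$$
Since $g_0=0$, we set $Q_0=0$, and terms containing $Q_0$ below are zero.

By (23), (24), the Lipschitz bound on $a'$ and $\varepsilon^{1/2}\le\delta$,
$$\big|x_{t+1}\big(a'(y_{t+1})g_{t+1}-a'(y_t)g_t\big)\big|\le C\varepsilon^{3/4}\delta(g_t+\Delta).$$
Insert the formula for $x_{t+1}$ from (5), and condition on $\mathcal F_t$. The lower bound on $aa'$ gives a constant $c_1>0$ with
$$Q_{t+1}\ge(1-\eta_t)\rho_tQ_t+c_1\frac{\eta_t}{B_t}\mathbb Eg_t-C\delta A_t.\tag{26}$$

Since $\rho<1$, we may choose $C'$ so that $\rho C'+C\le C'(1-C\delta)$ for all small $\delta$. Then (25) and (26) give $Q_t\ge-C'\delta A_t$ by induction. Substitute this into (26) and use (25) again:
$$Q_{t+1}\ge c_1\frac{\eta_t}{B_t}\mathbb Eg_{t+1}-C\delta A_{t+1}.$$
Monotonicity of the schedule gives $\rho^{r_{t-1}}d_t\,\eta_{t-1}/B_{t-1}\ge\kappa_t$. Therefore
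$$\varepsilon^{-3/4}\,\mathbb E[\bar\xi_tx_ta'(y_t)g_t]=\rho^{r_{t-1}}d_tQ_t\ge c_1\kappa_t\mathbb Eg_t-C\delta A_t.\tag{27}$$
This also holds at $t=0$, because $g_0=0$.

**Step 3: the drift.** By (24),
$$\Psi_{t+1}-\Psi_t\le-g_t(y_{t+1}-y_t)+C\eta_t\varepsilon^{3/4}\delta(g_t+\Delta).$$
Take expectations and use (5), (23) and (27):
$$\mathbb E[\Psi_{t+1}-\Psi_t]\le\eta_t\varepsilon^{3/4}\big((C\delta-c_1\kappa_t)\mathbb Eg_t+C\delta\Delta\big)\le C\eta_t\varepsilon^\beta\big(\mathbb 1\{\kappa_t\le C\delta\}+\Delta\big).$$
We have $\Psi_0=0$ and $\Psi_t\ge0$, and $\Psi_t=\int\chi^j$ on $\{\tau\le t\}$. Summing and applying Markov's inequality proves the lemma. ∎

### C.2 Proof of Theorem 4.1

**The assumptions.** Here $k>2$. For $0<y\le1/4$,
$$a'(y)=c_*\Big(ky^{k-1}\cos\Phi(y)+\big(\tfrac k2-1\big)y^{k/2}\sin\Phi(y)\Big),\tag{28}$$
and there is a similar formula for $b'$. Differentiating again shows that $a''$ and $b''$ are bounded on $0<|y|\le2$. So $a'$ and $b'$ are Lipschitz on $[-2,2]$. There we also have $|a'(y)|\le C_kc_*|y|^{k/2}$, with $C_k$ independent of $c_*$. This proves (i) of Assumption 2.1.

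Condition (ii) holds with $K=4$. For (iii), note that $4k\beta=4k-2$. On $\mathcal U$, this gives
$$F^{2\beta}\le C\big(|x|^{4\beta}+|y|^{4k-2}\big)\le C\|\nabla F\|^2.$$

**An invariant region.** Let $\mathcal D=\{0<y\le1,\ |x|\le2c_*y^k\}$, which contains $\theta_0$. If $\theta_t\in\mathcal D$, then for small $c_*$,
$$|y_{t+1}-y_t|\le\eta_t(k+2C_k)c_*^2\,y_t\le\frac{\eta_t}{2k}\,y_t.\tag{29}$$
If $y_t\ge1/2$, then $a'(y_t)=0$ and $y_{t+1}\le y_t$. Hence $0<y_{t+1}\le1$ in all cases. By (5), (29) and Bernoulli's inequality,
$$|x_{t+1}|\le2c_*y_t^k(1-\eta_t/2)\le2c_*y_{t+1}^k.$$
So all iterates remain in $\mathcal D$, for every data sequence.

**The barriers.** Define $y_\varepsilon>0$ by $W(y_\varepsilon)=\varepsilon$, so that $y_\varepsilon\asymp\varepsilon^{1-\beta}$. Take $\varepsilon$ small enough that $2y_\varepsilon<\min\{y_0,1/4\}$. Let $\chi$ vanish outside $[y_\varepsilon,2y_\varepsilon]$, and on this interval put
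$$\chi(y)=\min\Big\{\big(\sin2\Phi(y)-\tfrac12\big)_+,\ \frac{y-y_\varepsilon}{\varepsilon^{1/4}},\ \frac{2y_\varepsilon-y}{\varepsilon^{1/4}}\Big\}.$$
On the interval, $|\Phi'|\asymp\varepsilon^{-1/4}$, so we may take $\ell\asymp\varepsilon^{1/4}$. The phase runs through order $\varepsilon^{-\gamma}$ periods of comparable length, and this number tends to infinity. Hence $\int\chi^j\ge\varepsilon^{1-\beta}/C$ for small $\varepsilon$.

On $\{\chi>0\}$, (28) gives
$$a(y)a'(y)\ge\tfrac12c_*^2\big(\tfrac k2-1\big)y^{3k/2}\sin2\Phi(y)\ge\varepsilon^{3/4}/C.$$
At an active step, (29) gives $y_\varepsilon/2\le y_t\le4y_\varepsilon$. Together with $\theta_t\in\mathcal D$, this proves (23).

Apply Lemma C.1 with $j=4m$. Since $\gamma<1/4$, we have $\Delta\le C\varepsilon^m$, so $\mathbb P(\tau\le t)$ is bounded by the right side of (7). On $\{\tau>t\}$, all of $y_0,\dots,y_t$ exceed $y_\varepsilon$. Then $F>\varepsilon$ on the convex hull of $\theta_0,\dots,\theta_t$. ∎

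### C.3 Proof of Proposition 4.3

Put $\delta=\varepsilon^\gamma$. Direct calculation gives $F(\theta_0)=8(2+\delta)\varepsilon$ and
$$W'(y)=y\big(2(y-3w)^2+\delta w^2\big).$$

**The assumptions.** Conditions (i) and (ii) of Assumption 2.1 hold uniformly in $\varepsilon$. For $|y|\le6w$, we have $W\le C\varepsilon(y/w)^2$ and $|W'|\ge\varepsilon^\beta|y/w|$. For $6w\le|y|\le2$, we have $W\le Cy^4$ and $|W'|\ge|y|^3/2$. In both ranges $W^\beta\le C|W'|$, which gives (iii) uniformly.

**The barrier.** Let $\ell=w\sqrt\delta$ and $\chi(y)=(1-|y-3w|/\ell)_+$. We claim that for $t<\tau$,
$$2w\le y_t\le10w,\qquad|x_t|\le20w^2.$$
The lower bound on $y_t$ follows from the definition of $\tau$. The other two bounds follow by induction. In this region $|a|\le20w^2$, so the bound on $x_t$ is preserved. Each step changes $y$ by at most $Cw^3<w$. If $y_t\ge9w$, then $W'(y_t)>40w^3\ge|x_ta'(y_t)|$, so $y$ decreases.

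At an active step, $|y_t-3w|\le\ell+Cw^3\le2\ell$, and hence $|W'(y_t)|\le C\delta w^3=C\varepsilon^\beta$. This verifies (23). Also $aa'\ge4w^3=4\varepsilon^{3/4}$ on $\{\chi>0\}$.

Apply Lemma C.1 with $j=8m$. We have $\int\chi^j=2\ell/(j+1)\ge\varepsilon^\beta/C$ and $\Delta=\varepsilon^{j(1-3\gamma)/2}\le\varepsilon^m$. Finally, $F(\theta_t)\ge a(y_t)^2/2\ge4\varepsilon$ for $t<\tau$, so reaching loss $\varepsilon$ by time $t$ requires $\tau\le t$. ∎
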